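# The Polytope of Spanning Trees with No Singleton Subtree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a spanning tree of a complete graph with root $r$ and $n$ further vertices *two-loaded* if deleting $r$ leaves no isolated vertex. This reverses the size bound for two-capacitated trees, whose polytope Hall and Magnanti showed to be the intersection of the spanning tree polytope with a matching polytope. We ask whether the two-loaded polytope is likewise the intersection of the spanning tree polytope with an edge cover polytope. For $n\ge4$ it is not, although the optimization problem is polynomially solvable. We give complete linear descriptions of the directed and the undirected polytope. The directed one needs only coefficients 0 and 1. In the undirected one, any list of distinct positive integers occurs, up to scaling and translation, among the coefficients of a facet once $n$ is large enough, and the largest integer coefficient needed is $2^{\Theta(n)}$. The intersection has Chvátal rank $\Omega(n)$, yet for $n\geq 4$ its integrality gap for nonnegative costs is exactly $4/3$.

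## 1 Introduction

Let $G=(V,E)$ be the complete graph on $V=\{r\}\cup N$, where $r$ is the root and $|N|=n\ge2$. Call a spanning tree *$\kappa$-loaded* if each of its subtrees off the root has at least $\kappa$ vertices. Given edge costs $c$, we seek a cheapest such tree. When the root edges cost nothing, this is the constrained forest problem, which is NP-hard for every fixed $\kappa\ge3$ (see [1]). Our subject is $\kappa=2$, with arbitrary costs.

This case reduces to a problem of Giles [4], and so does its directed version, which asks for a spanning arborescence in which every child of $r$ has a child. Form a mixed graph $G^*$ on $N$. It has an arc $uv$ of cost $c_{uv}$ for each ordered pair, and an undirected edge $\{u,v\}$ of cost
$$\min\{c_{ru}+c_{uv},\ c_{rv}+c_{vu}\}$$
for each unordered pair. A *perfect matching forest* consists of a matching and a branching whose roots are exactly the matched vertices.

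Replacing each matching edge by the two arcs that determine its cost turns a perfect matching forest into a 2-loaded arborescence of the same cost. Conversely, in a 2-loaded arborescence we can match each child of $r$ with one of its own children, obtaining a perfect matching forest of no greater cost. The two optima are therefore equal, and Giles's algorithm finds them in polynomial time. Undirected trees correspond to symmetric costs.

Two earlier theorems suggest what the polytope should be. Hall and Magnanti [5] considered trees whose subtrees off the root have *at most* two vertices. They proved that the convex hull is the intersection of the spanning tree polytope of $G$ with the matching polytope of $G-r$. Gamble and Pulleyblank [3] proved that the convex hull of the forests without isolated vertices is the intersection of the forest and edge cover polytopes. It is natural to expect that 2-loaded trees are described by intersecting the spanning tree polytope of $G$ with the edge cover polytope of $G-r$. We know of no earlier study of this question.

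We show that the expectation fails, and we determine what replaces it. The directed polytope has a description with 0–1 coefficients. The undirected polytope, which is its projection, also has an explicit description, but its facets realize arbitrary ratios and need exponentially large coefficients. The intersection is a linear number of Chvátal rounds away from the true polytope, although it is within a factor $4/3$ for nonnegative costs.

Other tractable problems are known to have complicated facets. Nägele, Nöbel and Zenklusen [7] discuss several, and prove a linear lower bound on the coefficients for odd-red bipartite perfect matchings. Exponentially large numbers occur in Pritchard's extreme points of the cut relaxation [8]. Here they arise from two classical polytopes with 0–1 descriptions, and we obtain the exact exponential order.

Our descriptions rest on Schrijver's dual theorem for matching forests [10], and the bound $4/3$ uses the mixed edge covers of Király and Yokoi [6]. The rank argument follows a scheme of Rothvoß and Sanità [9], in the tradition of [2]: a cut that makes much progress must have a long normal vector.

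## 2 The Two-Loaded Spanning Tree Polytope

We write $x(F)=\sum_{e\in F}x_e$, and $E(L)$ for the set of edges with both ends in $L$. In the directed setting the arcs are $ru$ and $uv$ for distinct $u,v\in N$, and $\delta^-(L)$ is the set of arcs entering $L$. Let $P$ and $\vec P$ be the convex hulls of the 2-loaded trees and arborescences. Let $Q$ be the set of points of the spanning tree polytope of $G$ whose restriction to $E(N)$ lies in the edge cover polytope of $G-r$. The integer points of $Q$ are exactly the 2-loaded trees.

A *subpartition* $\mathcal L$ is a collection of disjoint nonempty subsets of $N$, called its classes. It is *odd* if $|\mathcal L|$ is odd, and a *blossom* if also $|\mathcal L|\ge3$. It *separates* $u$ and $v$ if they lie in two different classes of $\mathcal L$. For $U\subseteq\bigcup\mathcal L$, let $A(\mathcal L,U)$ consist of

- the arcs entering a class of $\mathcal L$, except the arcs $ru$ with $u\in U$, and
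- all arcs with tail in $U$.

**Theorem 1** *The polytope $\vec P$ is completely described by*
$$z\ge0,\qquad z(\delta^-(v))=1\quad(v\in N),\tag{1}$$
$$z(A(\mathcal L,U))\ge\frac{|\mathcal L|+1}{2}\qquad\Big(\mathcal L\text{ odd},\ U\subseteq\bigcup\mathcal L\Big).\tag{2}$$

For the undirected case, say that $\mathcal L$ lies *below* $\mathcal L'$ if the classes of $\mathcal L$ are contained in pairwise distinct classes of $\mathcal L'$. A family of blossoms is *nested* if, whenever the unions of two members intersect, one member lies below the other. Given weights $w\ge0$ on odd subpartitions, define
$$s_{uv}=\sum\{w_{\mathcal L}: u,v\text{ lie in one class of }\mathcal L\},\qquad d_{uv}=\sum\{w_{\mathcal L}:\mathcal L\text{ separates }u,v\}.$$
Given also $Y,\rho\in\mathbb R^N$, define
$$f_{uv}=\max\big\{Y_u,\ Y_v,\ Y_u+Y_v-d_{uv}-\min(\rho_u,\rho_v)\big\}.$$
Finally, put $k(\mathcal L)=|\bigcup\mathcal L|-(|\mathcal L|+1)/2$.

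**Theorem 2** *The polytope $P$ is completely described by*
$$x\ge0,\qquad x(E)=n,\qquad x(E(L))\le|L|-1\quad(\emptyset\ne L\subseteq N),\tag{3}$$
$$\sum_{u\in N}\rho_ux_{ru}+\sum_{uv\in E(N)}(f_{uv}-s_{uv})x_{uv}\ \ge\ \sum_{u\in N}Y_u-\sum_{\mathcal L}w_{\mathcal L}k(\mathcal L),\tag{4}$$
*where (4) ranges over all $Y,\rho\in\mathbb R^N$ and all $w\geq 0$ supported on a nested family of blossoms.*

The familiar inequalities are special cases of (4). Taking $w=0$ and $Y=\rho=\chi^Z$ gives the tree constraint for $V\setminus Z$. Taking $\rho=0$, $Y=\chi^S$, and weight 1 on the singletons of an odd set $S$ with $|S|\ge 3$ gives the edge cover constraint for $S$. The next theorem shows that the numerical parameters in (4) cannot be confined to a bounded set of integers.

**Theorem 3** *(a) Let $b_1,\dots,b_t$ be distinct positive integers, and let $n\ge4+14\sum_i\log_2b_i$. There are a facet of $P$ and root edges $e_0,\dots,e_t$ such that every inequality $\gamma x\ge\beta$ defining the facet satisfies*
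$$\gamma_{e_i}-\gamma_{e_0}=\lambda b_i\qquad(i=1,\dots,t)$$
*for some $\lambda>0$.*

*(b) Let $n\ge4$. Every description of $P$ with integer coefficients has a left-hand coefficient of absolute value at least $2^{n/7-3}$. Some finite description has all its left-hand coefficients integral and of absolute value at most $6^n$.*

Before turning to the proofs, we exhibit a point of $Q\setminus P$. Let $N=\{1,2,3,4\}$ and set
$$x_{r1}=x_{r2}=\tfrac34,\qquad x_{12}=x_{13}=x_{23}=\tfrac12,\qquad x_{34}=1,\tag{5}$$
with all other entries zero. This is the average of the four trees obtained by adding $34$ to $\{r1,r2,13\}$, $\{r1,r2,23\}$, $\{r1,12,23\}$ and $\{r2,12,13\}$. Its restriction to $E(N)$ is the average of the edge covers $\{12,34\}$ and $\{13,23,34\}$. Hence $x\in Q$.

Give cost 0 to $r1,r2,34$, cost 1 to $12,13,23$, and cost 2 to all other edges. Then $x$ costs $3/2$. A spanning tree of cost at most 1 contains $r1,r2,34$ and one of $13,23$, so it is not 2-loaded. The example extends to every $n\ge4$: join each new vertex to 3 by an edge of cost 0 and value 1, and give the other new edges cost 2.

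## 3 Proof of Theorems 1 and 2

For a subpartition $\mathcal L$, let $\delta^*(\mathcal L)$ consist of the undirected edges of $G^*$ that meet $\bigcup\mathcal L$ and the arcs of $G^*$ that enter a class. We use Schrijver's theorem [10] in the form given in [6, Corollary 3.3].

> The perfect matching forest polytope is described by $\xi\ge0$, the equations saying that each vertex is an end of an edge or the head of an arc exactly once, and
> $$\xi(\delta^*(\mathcal L))\ge\lceil|\mathcal L|/2\rceil\quad\text{for all subpartitions }\mathcal L.\tag{6}$$
> For integer costs, some optimal dual solution is supported on odd subpartitions such that, for any two of them, either their unions are disjoint or every class of one is contained in a class of the other.

In particular, the classes occurring in this dual solution form a laminar family.

Let $c$ be an integer cost vector, and let $\mathrm{OPT}$ be the least cost of a 2-loaded arborescence. By the reduction in Section 1, $\mathrm{OPT}$ is the maximum of
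$$\sum_v y_v+\sum_{\mathcal L\text{ odd}}w_{\mathcal L}\frac{|\mathcal L|+1}2\tag{7}$$
over all $y\in\mathbb R^N$ and $w\ge0$ such that, for every ordered pair $u,v\in N$,
$$y_v+\sum_{\mathcal L:\,uv\in\delta^*(\mathcal L)}w_{\mathcal L}\le c_{uv},\qquad y_u+y_v+\sum_{\mathcal L:\,\{u,v\}\in\delta^*(\mathcal L)}w_{\mathcal L}\le c_{ru}+c_{uv}.\tag{8}$$
Put $Y_v=y_v+\sum\{w_{\mathcal L}:v\in\bigcup\mathcal L\}$. Then (7) equals $\sum_v Y_v-\sum_{\mathcal L} w_{\mathcal L}k(\mathcal L)$, and (8) becomes
$$c_{uv}\ge Y_v-s_{uv},\qquad c_{ru}+c_{uv}\ge Y_u+Y_v-s_{uv}-d_{uv}.\tag{9}$$

Schrijver's solution may place several classes of one blossom inside a single class of another. We need to exclude this.

**Lemma 1** *There is an optimal solution of (7)–(8) in which the blossoms of positive weight form a nested family.*

We first derive the two theorems from the lemma. In each case we check validity and then show that every solution of the proposed system costs at least $\mathrm{OPT}$, for every integer $c$. This suffices, since a point outside a polytope can be separated from it by an integer cost vector.

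**The undirected polytope.** The constraints (3) are clearly valid. Given $Y,\rho,w$, let $c$ be the coefficient vector of (4). It satisfies (9), so (4) is valid by weak duality, which does not require $c$ to be integral.

Now let $x$ satisfy (3) and (4), and let $c$ be a symmetric integer cost vector. Take $(y,w)$ from Lemma 1 and put $\rho_u=c_{ru}$. Applying (9) in both directions gives $c_{uv}\ge f_{uv}-s_{uv}$.

Write $w=w'+w''$, where $w'$ is supported on blossoms and $w''$ on subpartitions with one class. The part $w''$ contributes nothing to $d$, and $k(\{L\})=|L|-1$. Apply (4) to $(Y,\rho,w')$, and apply (3) to each $L$ with multiplier $w''_{\{L\}}$. This yields
$$cx\ge\sum_vY_v-\sum_{\mathcal L}w_{\mathcal L}k(\mathcal L)=\mathrm{OPT},$$
and proves Theorem 2.

**The directed polytope.** A 2-loaded arborescence has an arc entering each nonempty $L\subseteq N$. If this arc is $ru$ with $u\in U$, then the arborescence also has an arc with tail $u$. So (2) is valid when $\mathcal L$ has one class.

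For general $\mathcal L$, each set $A(\{L\},U\cap L)$ with $L\in\mathcal L$ is contained in $A(\mathcal L,U)$, and an arc belongs to at most two of these sets. Summing, halving and rounding up gives (2).

Now let $z$ satisfy (1) and (2). For any $\mathcal L$ and $U$ we have the identity
$$z(A(\mathcal L,U))=\sum_{L\in\mathcal L}z(\delta^-(L))+\sum_{u\in U}\Big(\sum_{v:\ \mathcal L\text{ does not separate }u,v}z_{uv}-z_{ru}\Big).\tag{10}$$
The one-class cases of (2) therefore give $z(\delta^-(L))\ge1$ and $\sum_vz_{uv}\ge z_{ru}$.

Take $(y,w)$ from Lemma 1 and put $\sigma_u=Y_u-c_{ru}$. By (9),
$$c_{uv}\ge Y_v-s_{uv}+(\sigma_u-d_{uv})^+.$$
By (1), the total $z$-value of the arcs inside $L$ is $|L|-z(\delta^-(L))$. Consequently
$$cz\ge\sum_vy_v+\sum_{\mathcal L}w_{\mathcal L}\sum_{L\in\mathcal L}z(\delta^-(L))+\sum_uR_u,\tag{11}$$
where
$$R_u=\sum_v(\sigma_u-d_{uv})^+z_{uv}-\sigma_uz_{ru}\ \ge\ \int_0^{\sigma_u^+}\Big(\sum_{v:\,d_{uv}\le t}z_{uv}-z_{ru}\Big)\,dt.$$

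For a blossom $\mathcal L$ of positive weight, let $D_{\mathcal L}$ be the total weight of $\mathcal L$ and the blossoms above it. Put $I_{\mathcal L}=[D_{\mathcal L}-w_{\mathcal L},D_{\mathcal L})$. The blossoms whose unions contain a fixed vertex $u$ form a chain, so their intervals partition an initial segment of $[0,\infty)$.

If a blossom separates $u$ and $v$, then so does every blossom above it. Hence, for $u\in\bigcup\mathcal L$ and $t\in I_{\mathcal L}$,
$$d_{uv}\le t\iff\mathcal L\text{ does not separate }u\text{ and }v.$$
For $t$ beyond the initial segment, the integrand is $\sum_vz_{uv}-z_{ru}\ge0$, and we discard it.

Let $U_t=\{u:\sigma_u>t\}$. Substituting into (11) and using (10), we obtain
$$cz\ge\sum_vy_v+\sum_Lw_{\{L\}}z(\delta^-(L))+\sum_{\mathcal L\text{ blossom}}\int_{I_{\mathcal L}}z\Big(A\big(\mathcal L,\,U_t\cap\textstyle\bigcup\mathcal L\big)\Big)\,dt.$$
By (2), the right side is at least (7), which equals $\mathrm{OPT}$. This proves Theorem 1, and only Lemma 1 remains.

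### Proof of Lemma 1

Let $\mathcal F$ be the laminar family of classes in Schrijver's solution. Among the optimal solutions that use only classes from $\mathcal F$, choose one minimizing
$$\Phi_1=\sum_{\mathcal L}w_{\mathcal L}(|\mathcal L|-1),\quad\text{and subject to this,}\quad\Phi_2=\sum_{\mathcal L}w_{\mathcal L}\,\big|\textstyle\bigcup\mathcal L\big|\,\big(n-\big|\bigcup\mathcal L\big|\big).$$
Both minima exist, because the functions are linear and nonnegative on a polyhedron.

Suppose that blossoms $\mathcal L,\mathcal L'$ of positive weight have intersecting unions $W,W'$, and that neither lies below the other. Write $m=|\mathcal L|+|\mathcal L'|$. Their joint coefficient in (7) is $m/2+1$.

Form a bipartite graph by joining a class of $\mathcal L$ to a class of $\mathcal L'$ when they intersect. By laminarity, each nontrivial component is a star whose center contains its leaves. (If two classes are equal, call either one the center.) Let $\mathcal A$ be the set of leaves, let $a=|\mathcal A|$, and let $b\le a$ be the number of centers. The leaves partition $W\cap W'$. Let $\mathcal L_0\subseteq\mathcal L$ and $\mathcal L_0'\subseteq\mathcal L'$ consist of the isolated classes.

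We subtract a small $\epsilon>0$ from the weights of $\mathcal L$ and $\mathcal L'$, and add $\epsilon$ to each of certain new subpartitions. No class will be used more often than before, so the first constraint in (8) is preserved.

*Case 1: $a>b$, or $a$ is even.* The new subpartitions are $\{L\}$ for each $L\in\mathcal A$, together with $\mathcal L_0$ and $\mathcal L_0'$. If one of the last two is empty, omit it. If it has positive even size, delete one of its classes. Their joint coefficient in (7) is
$$a+\lceil|\mathcal L_0|/2\rceil+\lceil|\mathcal L_0'|/2\rceil,\qquad\text{where }|\mathcal L_0|+|\mathcal L_0'|=m-a-b.$$
If $a>b$, this integer exceeds $m/2$. If $a=b$ is even, both $|\mathcal L_0|$ and $|\mathcal L'_0|$ are odd, and it equals $m/2+1$. So (7) does not decrease.

The new subpartitions have pairwise disjoint unions, so an undirected edge meets at most two of them. An edge with an end in $W\cap W'$ previously met both $W$ and $W'$. Any other edge misses $\bigcup\mathcal A$, and can meet $\bigcup\mathcal L_0$ or $\bigcup\mathcal L_0'$ only if it met $W$ or $W'$, respectively. Thus (8) is preserved. But $\Phi_1$ decreases, a contradiction.

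*Case 2: $a=b$ is odd.* The new subpartitions are $\mathcal A$ and the collection of the remaining $m-a$ classes. Both are odd, and their unions are $W\cap W'$ and $W\cup W'$. Hence (8) is preserved, and (7) and $\Phi_1$ are unchanged.

Every star is now a single edge, so $W\subseteq W'$ would put $\mathcal L$ below $\mathcal L'$, and symmetrically. Thus neither union contains the other, and $\Phi_2$ decreases, again a contradiction. Q.E.D.

## 4 The Coefficients of the Facets

We construct trees whose costs can tie only if prescribed linear relations hold. Call an integer sequence
$$0=\ell_0<1=\ell_1<\ell_2<\dots<\ell_p$$
a *difference chain* if for each $i\ge2$ there are indices $a,b,j<i$ with
$$\ell_i-\ell_j=\ell_a-\ell_b=:\Delta_i.\tag{12}$$
Note that $\Delta_i>0$. Fix such a chain and such indices, and let $n\ge7p-3$.

For $i=0,\dots,p$, take a *hub* $q_i$, joined to $r$ at cost $\ell_i$ and to a private pendant vertex at cost 0. For each $i\ge2$, take a *gadget* with five new vertices $u,u',v,v',m$ and the following edges, where $a,b,j$ are as in (12).

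| Edges | Cost |
|---|---|
| $rm$ | $0$ |
| $ru$ | $\ell_b$ |
| $rv$ | $\ell_j$ |
| $uu',\ mu',\ u'q_a,\ uq_b$ | $\ell_a$ |
| $vv',\ mv',\ v'q_i,\ vq_j,\ uv$ | $\ell_i$ |

This uses $7p-3$ vertices of $N$. Attach any others to $q_0$ as pendant vertices at cost 0, and call the resulting graph $H$.

A gadget has six *states*:
$$\begin{array}{ll}
S_1=\{ru,\,uv,\,u'q_a,\,mv'\},&S_2=\{ru,\,uv,\,v'q_i,\,mu'\},\\
S_3=\{rv,\,vv',\,mu',\,uu'\},&S_4=\{ru,\,uu',\,mv',\,vv'\},\\
S_5=\{rv,\,vv',\,mu',\,uq_b\},&S_6=\{ru,\,uu',\,mv',\,vq_j\}.
\end{array}$$
The *base tree* $T_0$ consists of the edges $rq_i$, the pendant edges, and $rm$ and $S_3$ in every gadget.

Each gadget has ten *variants* of $T_0$. Six are obtained by putting that gadget in one of its states, and one of these is $T_0$ itself. The other four are obtained by a further exchange:
$$\begin{array}{ll}
\text{in state }S_3,\ rq_a\to u'q_a;&\text{in state }S_3,\ rq_i\to v'q_i;\\
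\text{in state }S_5,\ rq_b\to ru;&\text{in state }S_6,\ rq_j\to rv.
\end{array}\tag{13}$$
By inspection, all ten are 2-loaded trees. Call $\gamma\in\mathbb R^E$ *balanced* if every variant of every gadget has the same $\gamma$-cost as $T_0$. We abbreviate $g_i=\gamma_{rq_i}$.

**Lemma 2** *(a) If $\gamma$ is balanced, then in each gadget $\gamma_{u'q_a}=g_a$ and $\gamma_{ru}=g_b$. Moreover, $g_i-g_0=(g_1-g_0)\ell_i$ for all $i$.*

*(b) There is a balanced $\gamma^*$ with $\gamma^*_{rq_i}=\ell_i$ for all $i$ such that $T_0$ minimizes $\gamma^*$ over $P$.*

**Proof** (a) The exchanges (13) give
$$\gamma_{u'q_a}=g_a,\qquad\gamma_{v'q_i}=g_i,\qquad\gamma_{ru}=g_b,\qquad\gamma_{rv}=g_j.$$
Also,
$$0=\gamma(S_1)+\gamma(S_3)-\gamma(S_2)-\gamma(S_4)=\gamma_{u'q_a}+\gamma_{rv}-\gamma_{v'q_i}-\gamma_{ru}.$$
Thus $g_i-g_j=g_a-g_b$, and the last assertion follows from (12) by induction on $i$.

(b) The costs on $H$ are balanced. Indeed, by (12) every state costs $\ell_a+\ell_b+2\ell_i$, and (13) exchanges edges of equal cost. We show that $T_0$ is cheapest among the 2-loaded trees in $H$ that contain every edge $rm$.

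Give $q_i$ potential $\ell_i$. In gadget $i$, give $u,u'$ potential $\ell_a$ and $v,v'$ potential $\ell_i$. Give all other vertices potential 0. Orient a tree away from $r$, and define the reduced cost of an arc as its cost minus the potential of its head. The cost of the tree is then a constant plus the sum of its reduced costs.

Arcs outside the gadgets have reduced cost 0. In gadget $i$, the only arcs of negative reduced cost are $r\to u$ and $r\to v$, each with $-\Delta_i$. The arcs $u\to q_b$ and $v\to q_j$ each have reduced cost $+\Delta_i$.

Suppose that both $ru$ and $rv$ are used. Then $u$, $v$ and $m$ are all children of $r$, so they need three distinct children. At most two of these lie in $\{u',v'\}$, and therefore $u\to q_b$ or $v\to q_j$ is used. In every case, then, gadget $i$ contributes at least $-\Delta_i$. The tree $T_0$ attains this bound in each gadget.

To obtain $\gamma^*$, give cost $K$ to the edges outside $H$ and cost $-K$ to the edges $rm$, with $K$ sufficiently large. Q.E.D.

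Since $n\ge4$, the affine hull of $P$ is $\{x:x(E)=n\}$. To see this, let $\gamma$ be constant on $P$. Trees with one root edge show that $\gamma$ is constant on the root edges and constant on $E(N)$. A tree with two root edges shows that the two constants agree.

By linear programming duality, $\gamma^*$ is a multiple of the all-ones vector plus a positive combination of facet normals, where each facet involved contains all $\gamma^*$-optimal trees. These normals are balanced. Since $\gamma^*_{rq_1}-\gamma^*_{rq_0}=1$, one of them has $g_1>g_0$. By Lemma 2(a), this facet satisfies
$$g_i-g_0=\lambda\ell_i\quad(i=0,\dots,p),\qquad\lambda>0.\tag{14}$$
Positive scaling and adding a multiple of the all-ones vector preserve (14). So it holds for every inequality defining the facet.

Any positive integer $b_i$ can be reached from 1 in at most $2\log_2b_i$ steps, each of which doubles or adds 1. Sorting all the numbers so obtained gives a difference chain with $p\le1+2\sum_i\log_2b_i$. Theorem 3(a) follows.

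For the lower bound in Theorem 3(b), take $\ell_i=2^{i-1}$ for $i\geq 1$, and $p=\lfloor(n+3)/7\rfloor$. Integer coefficients force $\lambda=g_1-g_0\ge1$. Hence
$$\max(|g_0|,|g_p|)\ge2^{p-2}\ge2^{n/7-3}.$$

For the upper bound, fix a nested family. Its members have distinct unions, which form a laminar family of sets of size at least 3. So it has at most $n-2$ members. Parametrize (4) by $Y$, $\rho$ and the cumulative weights $D_{\mathcal L}$ of Section 3, at most $3n-2$ numbers in all. Each $w_{\mathcal L}$ is one $D$-value or the difference of two, and each $d_{uv}$ is zero or a single $D$-value.

Consider all hyperplanes through the origin whose equations involve at most three parameters, with coefficients $\pm1$. They cut the parameter space into pointed cones, and the region $w\ge0$ is a union of such cones. On each cone, the order of
$$Y_u,\qquad Y_v,\qquad Y_u+Y_v-d_{uv}-\rho_u,\qquad Y_u+Y_v-d_{uv}-\rho_v$$
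is fixed. Thus (4) depends linearly on the parameters there, and is implied by its instances on the extreme rays.

By Cramer's rule and Hadamard's inequality, each extreme ray has an integer generator with entries of absolute value at most $B=3^{(3n-3)/2}$. For this generator, $|f_{uv}|\le4B$ and $0\le s_{uv}\le B$. All left-hand coefficients are therefore integers of absolute value at most $5B<6^n$. There are finitely many nested families and rays, so the proof of Theorem 3 is complete. Q.E.D.

## 5 The Intersection as a Relaxation

When all root edges have the same cost, optimizing over $Q$ gives the right value. Indeed, the equation $x(E)=n$ lets us make that cost zero, and the theorem of Gamble and Pulleyblank [3] then applies to $G-r$. We now measure how far $Q$ is from $P$ in general.

Put $Q^{(0)}=Q$. Obtain $Q^{(h+1)}$ from $Q^{(h)}$ by adding every inequality $\gamma x\ge\beta$ with $\gamma,\beta$ integral such that $\gamma x>\beta-1$ on $Q^{(h)}$. The *Chvátal rank* of $Q$ is the least $h$ with $Q^{(h)}=P$. For comparison, the validity argument in Section 3 shows that one round suffices in the directed case, starting from (1) and the one-class inequalities (2).

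**Theorem 4** *(a) The Chvátal rank of $Q$ is $\Omega(n)$.*

*(b) For $c\ge0$ we have $\min_Pcx\le\frac43\min_Qcx$. The constant is best possible for every $n\ge4$.*

**Proof of (a)** Let $n$ be large and $p=\lfloor(n+3)/7\rfloor$. Use the difference chain with $\ell_2-\ell_1=\ell_1-\ell_0$ and
$$\ell_i-\ell_{i-1}=\ell_{i-1}-\ell_{i-3}\qquad(i\ge3).$$
Then $\Delta:=\Delta_p$ is the $p$th Fibonacci number.

Gadgets whose indices are congruent modulo 4 use disjoint sets of hubs. A variant rearranges only its own gadget, its hubs and their pendant vertices. So variants of such gadgets can be applied simultaneously, and the result is a 2-loaded tree. Choose a residue modulo 4 uniformly at random, and let each gadget in that residue class independently choose one of its ten variants uniformly. Let $x^*\in P$ be the expected incidence vector.

Next we define a point $x^\circ\in Q$. In the last gadget, perform the exchange $rq_a\to u'q_a$ on $T_0$. Then replace $S_3$ by value 1 on $ru$ and value $\frac12$ on each of
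$$rv,\quad uv,\quad uu',\quad vv',\quad mu',\quad mv'.$$
The point $x^\circ$ is the average of the two spanning trees that use $\{ru,uv,mu',mv'\}$ and $\{ru,rv,uu',vv'\}$ in place of $S_3$. Its restriction to $E(N)$ is the average of the two edge covers that use $\{uv,mv'\}$ and $\{uu',vv',mu'\}$ there; in the first, $u'$ is covered by $u'q_a$. Thus $x^\circ\in Q$.

The new fractional part equals $\frac12(\chi^{S_1}+\chi^{S_3}+\chi^{ru}-\chi^{u'q_a})$. Lemma 2(a) therefore gives
$$\gamma x^*-\gamma x^\circ=\tfrac12(g_a-g_b)=\tfrac12(g_1-g_0)\Delta\qquad\text{for balanced }\gamma.\tag{15}$$
Put $x(\epsilon)=(1-\epsilon)x^*+\epsilon x^\circ$. Applying (15) to $\gamma^*$ shows that $x(\epsilon)\notin P$ for every $\epsilon>0$.

**Claim 1** *If $x(\epsilon)\in Q^{(h)}$ and $\epsilon\ge4/\Delta$, then $x(\epsilon/41)\in Q^{(h+1)}$.*

By convexity, $x(\epsilon/41)\in Q^{(h)}$. Suppose that it violates one of the added inequalities $\gamma x\ge\beta$. This inequality is valid for $P$, so $\sigma:=\gamma x^*-\beta\ge0$. With $\tau=\gamma x^*-\gamma x^\circ$, we have
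$$\sigma-\epsilon\tau>-1,\qquad\sigma-\epsilon\tau/41<0.$$
It follows that $0<\epsilon\tau<41/40$ and $\sigma<1/40$.

If $\gamma$ were not balanced, the ten variants of some gadget would not all have the same cost. The residue of this gadget is chosen with probability $1/4$. Whatever the other gadgets then do, its ten choices give integer costs that are at least $\beta$ and not all equal. Hence $\sigma\ge1/40$, a contradiction.

So $\gamma$ is balanced. Since $g_1-g_0$ is an integer and $\tau>0$, equation (15) gives $\tau\ge\Delta/2$. Then $\epsilon\tau\ge2$, which is again a contradiction. This proves the claim.

Starting from $x(1)\in Q$, the claim shows that the rank is at least $\log_{41}(\Delta/4)=\Omega(n)$.

**Proof of (b)** Example (5) shows that the constant cannot be lowered.

For the upper bound, a *mixed edge cover* of $G^*$ is a set of edges and arcs such that every vertex is reachable, along its arcs, from an end of one of its edges. Király and Yokoi [6, Theorem 3.6] proved that the convex hull of the mixed edge covers of any mixed graph, with parallel elements allowed, is given by $0\le\xi\le1$ and (6).

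Let $x\in Q$. Write $x$ as a convex combination of spanning trees and orient them away from $r$. This gives $z\geq 0$ with $z_{ru}=x_{ru}$ and $z_{uv}+z_{vu}=x_{uv}$. It satisfies $z(\delta^-(L))\ge1$ for all nonempty $L\subseteq N$, with equality for singletons. The cover constraint $\sum_{v\in N}x_{uv}\ge1$ then yields $\sum_vz_{uv}\ge z_{ru}$.

We may therefore choose $0\le\alpha_{uv}\le z_{uv}$ with $\sum_v\alpha_{uv}=z_{ru}$. On $G^*$, define
$$\xi_{uv}=z_{uv}-\alpha_{uv},\qquad\xi_{\{u,v\}}=\alpha_{uv}+\alpha_{vu}.$$
Then $0\le\xi\le1$, the cost of $\xi$ is at most $cx$, and $\xi(\delta^*(\{L\}))\ge z(\delta^-(L))\ge1$. Summing over classes counts each element at most twice, so $\xi(\delta^*(\mathcal L))\ge|\mathcal L|/2$. Since $\frac43\cdot\frac t2\ge\lceil t/2\rceil$ for all integers $t\ge2$, the vector $\frac43\xi$ satisfies (6).

Split this vector equally between two parallel copies of each element, so that all entries are at most 1. The theorem of Király and Yokoi now provides a mixed edge cover of cost at most $\frac43cx$.

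The corresponding edges of $G$ form a connected spanning subgraph in which every vertex of $N$ has a neighbor in $N$. Delete $r$, keep a spanning tree of each component, and restore one root edge for each component. The result is a 2-loaded tree, and it costs no more because $c\ge0$. Q.E.D.

## 6 Concluding Remarks

Hall and Magnanti also described the forest version of their polytope. The analogue here is the convex hull of the forests of $G$ whose non-root edges cover $N$. It has $P$ as a face, so it too needs exponentially large coefficients.

We have not shown that either of our descriptions is non-redundant, and it would be interesting to decide which pairs $(\mathcal L,U)$ give facets of $\vec P$. We also do not know whether the linear lower bound on the Chvátal rank of $Q$ has the right order.
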